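# On the Hardness of Mean Estimation under Coordinate-level Corruption with Unknown Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mean estimation for $n$-dimensional Gaussian data on an unknown subspace when an adversary hides a $\rho$-fraction of each coordinate. Liu, Park, Rekatsinas and Tzamos showed that a subspace with redundancy $m_A$ allows error $O(\rho n/m_A)$, and proposed matrix completion as an efficient way to approach this error. We prove that no efficient statistical query algorithm comes close to it. Let $\rho n=\epsilon m_A$ for an arbitrarily small constant $\epsilon$. Polynomially many samples then determine the mean to Mahalanobis error $O(\epsilon)$, but polynomially many queries of inverse-polynomial tolerance cannot guarantee error below $n$. This holds for a uniformly random subspace and a covariance with polynomial condition number. We also show that efficient recovery is possible for every subspace when $\rho n\lesssim\sqrt{m_A/\log n}$.

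## 1 Introduction

Missing values are often repaired before a data set is analyzed. The repair uses dependencies among the coordinates, called *structure*, which usually have to be learned from the same incomplete data.

Liu et al. (2021) gave a theory of this practice for samples $x=Az$ with Gaussian $z$. They measure the redundancy of $A$ by a number $m_A$. If $A$ is known, any sample with fewer than $m_A$ missing entries can be repaired by solving a linear system. If $A$ is unknown and in general position, their Theorem 7 obtains the same error through matrix completion, provided that

$$\rho<\frac{m_A-1}{n+(m_A-1)(m_A-2)}. \tag{1}$$

They suggest iterative hard-thresholded SVD for this step. Their proof shows that the completion is unique, but not that an efficient procedure finds it. We ask whether any efficient procedure can.

**Problem Summary** An adversary inspects Gaussian samples from an unknown subspace and hides at most a $\rho$-fraction of each coordinate. It never alters a visible value. We write $\epsilon=\rho n/m_A$ for the ratio between the average number of hidden entries per sample and the redundancy. The goal is to estimate the mean in Mahalanobis distance.

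**Main Contributions** Our main result is a superpolynomial lower bound in the statistical query (SQ) model. For every constant $\epsilon>0$, efficient SQ algorithms cannot distinguish two means at Mahalanobis distance $2n$. For small $\epsilon$ the hard instances satisfy (1). Thus Theorem 7 of Liu et al. has no efficient SQ implementation, even if its budget is divided by any constant and its error is relaxed to $n$.

Two positive results put the lower bound in context. First, polynomially many samples suffice for error $O(\epsilon)$, so the obstacle is computational. Second, a variant of the EM algorithm learns every structure efficiently when about $\sqrt{m_A/\log n}$ entries per sample are hidden. Table 1 collects the results.

**Table 1.** Mean estimation with missing entries, where $\epsilon=\rho n/m_A$ is small.

| Structure | Budget | Estimator | Error |
|---|---|---|---|
| Known | constant $\epsilon$ | efficient | $\tilde O(\epsilon)$ (Liu et al.) |
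| Unknown | constant $\epsilon$ | polynomially many samples | $O(\epsilon)$ (Theorem 1) |
| Unknown | constant $\epsilon$ | any efficient SQ algorithm | at least $n$ (Theorem 2) |
| Unknown | $\rho n\lesssim\sqrt{m_A/\log n}$ | efficient | $\tilde O(\epsilon)$ (Theorem 3) |

## 2 Background and Motivation

We recall the data model and the adversary, and define the model of computation.

**Structured Gaussians** A sample is $x=Az\sim\mathcal N(\mu,\Sigma)$, where $A\in\mathbb R^{n\times r}$ has rank $r$ and $z$ is a nondegenerate Gaussian. Let $V$ be the range of $A$. The quantity $m_A$ is the least number of rows whose removal lowers the rank of $A$. Equivalently, it is the least number of nonzero entries in a nonzero vector of $V$. General position means $m_A=n-r+1$.

We use the error $\|y\|_\Sigma=(y^\top\Sigma^+y)^{1/2}$, where $\Sigma^+$ is the pseudoinverse. An estimator is therefore not penalized for leaving $V$. We write $P_L$ for the orthogonal projector onto $L$ and $\mathbb R^S$ for the vectors supported on $S$.

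**Coordinate-level Corruption** The adversary $\mathcal A_2^\rho$ sees $N$ samples and hides at most $\rho N$ values in each coordinate. A *masking rule* chooses a random hidden set $S\subseteq[n]$ as a function of one sample. It has *budget* $\rho$ if $\Pr[i\in S]\le\rho$ for all $i$. By the Chernoff bound, $\mathcal A_2^{2\rho}$ can apply such a rule to all samples, except with probability $ne^{-\rho N/3}$.

**Statistical Queries** An SQ algorithm (Kearns, 1998) adaptively chooses functions $f$ from masked samples to $[-1,1]$. It receives $\mathbb Ef$ up to an adversarial additive error, called the *tolerance*. We call the algorithm efficient if it makes polynomially many queries of inverse-polynomial tolerance. Our lower bound does not restrict the time spent evaluating $f$.

**Motivation** Iterative completion methods impute each sample from a current model, and then update the model from moments of the imputed data. Such methods are SQ algorithms whenever they use polynomially bounded values and tolerate inverse-polynomial errors in the moments. A single query may also solve a linear system exactly, so the repair step for known structure is available in this model.

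## 3 Information Theoretic Analysis

We first show that an unknown structure is no obstacle when computation is free. All proofs are in the supplementary material.

**Theorem 1.** *Let $\rho=\epsilon m_A/n$ with $\epsilon\le1/5$. There is an estimator that knows $m_A$ but not $A$, uses $O(n^2+n/\epsilon^2)$ samples with entries hidden by $\mathcal A_2^\rho$, and satisfies $\|\hat\mu-\mu\|_\Sigma=O(\epsilon)$ with probability at least $0.99$.*

The estimator searches for any subspace of redundancy at least $m_A$ that fits the visible entries. It repairs the samples with this subspace and returns a Tukey median.

## 4 Statistical Query Lower Bound

### 4.1 Main Result

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and an integer $C\ge1$. Let $b=\lceil2/\epsilon\rceil$, let $\ell$ be a sufficiently large multiple of $4b$, and let $n=\ell^{20b+1}$. There are a vector $\mu_0\in\mathbb R^n$, a random covariance $\Sigma$, and masking rules for $\mathcal N(\mu_0,\Sigma)$ and $\mathcal N(-\mu_0,\Sigma)$ with the following properties.*

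1. *The range of $\Sigma$ is in general position, has $m_A=b\ell$, and contains $\mu_0$. We have $\|\mu_0\|_\Sigma=n$, and the nonzero eigenvalues of $\Sigma$ differ by a factor of at most $n^{14}$.*
2. *Both rules have budget $\rho=\epsilon m_A/n$.*
3. *Let the mean be $\mu=\pm\mu_0$ with a uniform sign. Against a suitable oracle, any algorithm that makes $n^C$ queries of tolerance $n^{-C}$ finds the sign with probability at most $1/2+o(1)$. Any estimate it outputs has $\|\hat\mu-\mu\|_\Sigma\ge n$ with probability at least $1/2-o(1)$.*

Here $m_A^2=o(n)$, so both $\rho$ and $2\rho$ satisfy (1) when $\epsilon<1/2$. Over all the randomness of the construction, the subspace is within $o(1)$ of uniform in total variation.

The hardness needs both the unknown structure and the adversary's ability to inspect the sample. If $A$ is known, the algorithm of Liu et al. applies. If the mask is independent of the sample, coordinate-wise averages are unbiased, and polynomially many samples suffice because the condition number is polynomial.

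### 4.2 The Hard Instances

Put $d=b\ell$, $D=2d$ and $n_0=\ell^{20b}$. Let $H\in\mathbb R^{D\times n}$ have independent standard Gaussian entries and columns $h_i$. The algorithm may know $H$.

The secret is a $d$-dimensional subspace $W\subset\mathbb R^D$ drawn from the uniform law $\lambda$. Write $\Pi=P_W$. A sample is

$$x=H^+(z+te_1)+n^4g,\qquad z\sim\mathcal N(0,\Pi),\quad t\sim\mathcal N(\pm n^{-1},n^{-4}),\quad g\sim\mathcal N(0,P_{\ker H}), \tag{2}$$

where $z,t,g$ are independent. Thus $\mu_0=H^+e_1/n$.

Split $[n]$ into $\ell$ groups of size $n_0$. A *main mask* $S$ contains one coordinate from each group. Let $L_S=\operatorname{span}\{h_i:i\in S\}$. Because of the large term $n^4g$, the visible entries reveal essentially only $S$ and the projection of $Hx$ onto $L_S^\perp$.

The adversary has exponentially many masks for which $z$ lies close to $L_S$. It will choose among them so as to conceal $W$.

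### 4.3 Hiding the Structure

We design the adversary backwards. We first draw what the algorithm sees, and then draw a secret consistent with it. Below, $O(\cdot)$ may depend on $b$ and on fixed degrees. A quantity is *negligible* if it is $O(\ell^{-p})$ for every fixed $p$.

A *configuration* $\omega=(L,v,\eta)$ consists of an $\ell$-dimensional subspace $L\subset\mathbb R^D$, a unit vector $v\perp L$, and a number $\eta\in[\ell^{-1/2},2\ell^{-1/2}]$. For a unit vector $\xi\in L$, put

$$u=\eta v+\sqrt{1-\eta^2}\,\xi. \tag{3}$$

This will be the direction of $z$. Let $\lambda_u$ be the uniform law on the subspaces $W$ containing $u$. A polynomial in $W$ means a polynomial in the entries of $\Pi$.

The first lemma reweights the consistent secrets so that their low-degree moments equal those of the prior.

**Lemma 1.** *For every $q$ there is an integer $K$ such that, for large $\ell$, each configuration has a polynomial $\psi_\omega(W)=\sum_\alpha c_\alpha(\omega)\Pi^\alpha\ge0$ of degree at most $K$, with $\sum_\alpha\sup_\omega|c_\alpha(\omega)|\le\ell^K$, and the following hold.*

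*(a) Rotating $\omega$ and $W$ together preserves $\psi_\omega(W)$. For every $\xi$, $\int\psi_\omega\,d\lambda_u=1$, and $\int\psi_\omega^p\,d\lambda_u=O(1)$ for each fixed $p$.*

*(b) The law $\nu_\omega=\psi_\omega\cdot\mathbb E_\xi\lambda_u$, with $\xi$ uniform, agrees with $\lambda$ on polynomials of degree at most $q$.*

*(c) For each fixed $J$, polynomials $g$ of degree at most $J$ satisfy $|\int g\,d\nu_\omega|\le O(1)\|g\|_{L^2(\lambda)}$.*

A uniform $\xi$ is sometimes too strongly correlated with a few columns of $H$ for $z$ to be Gaussian. We remove these directions without changing any low-degree moment. Call a unit vector $\xi\in L_S$ *spread* if

$$\operatorname{dist}(\xi,L_I)^2\ge\ell^{-16|I|/\ell}\quad\text{for all }I\subset S\text{ with }|I|<\ell/2.$$

**Lemma 2.** *Fix a degree and let $\ell$ be large. For any $\ell$ linearly independent columns $(h_i)_{i\in S}$, there is a probability density $w_S\le2$ on the unit sphere of $L_S$ that is supported on spread vectors and matches the uniform moments up to that degree. Its choice commutes with rotations of the columns.*

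Fix $q$ and take $K$ from Lemma 1. Put $j_0=2(K+1+q)$ and $J=K+j_0$, and apply Lemma 2 with degree $2(J+K)$. Given $H$, define a joint law $\mathbb P$ as follows.

1. Draw a uniform main mask $S$ and a uniform unit vector $v\perp L_S$. Independently draw $\eta^2\sim\mathrm{Beta}(\frac12,\frac\ell2)$ conditioned on $[1/\ell,4/\ell]$. Let $\omega=(L_S,v,\eta)$.
2. Draw $\xi$ with density $w_S$ and define $u$ by (3).
3. Draw $W$ from $\psi_\omega\lambda_u$.

The next two lemmas show that an adversary can produce this law from clean data, and that no bounded query learns much about $W$.

**Lemma 3.** *With probability $1-o(1)$ over $H$, the following hold.*

*(a) There is a randomized procedure that, given $(u,W)$, either fails or returns a main mask $S$. If $W\sim\lambda$ and $u$ is a uniform unit vector of $W$, the subprobability law of $(S,u,W)$ on success is at negligible total variation distance from $\frac{\ell}{\ell+1}\mathbb P$.*

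*(b) Under $\mathbb P$, the density of $u$ relative to the uniform law has $L^2$ norm at most $\ell$.*

**Lemma 4.** *With probability $1-o(1)$ over $H$, the following holds for all $f(S,v,\eta)$ with $|f|\le1$. Let $F$ be the density, relative to $\lambda$, of the signed measure $B\mapsto\mathbb E_{\mathbb P}[f\,\mathbf 1\{W\in B\}]$. Then*

$$\|F-\mathbb E_{\mathbb P}f\|_{L^2(\lambda)}=O(\ell^{-q/4}).$$

Moment matching alone does not give Lemma 4, because $\nu_\omega$ is singular and fixing $H$ destroys the rotational symmetry. We treat moderate degrees with invariant tensors, and high degrees with the smoothing effect of averaging over the sphere of $W$.

## 5 Efficient Algorithms

We now show that a smaller budget can be handled efficiently. Let $\Lambda=\mathbb Exx^\top$. Let $\kappa\ge1$ be such that the nonzero eigenvalues of $\Lambda$ lie in $[1/\kappa,\kappa]$, and $\operatorname{dist}(y,V)^2\ge\|y\|^2/\kappa$ for all $y$ with fewer than $m_A$ nonzero entries.

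For a positive definite matrix $\Gamma$, let $\Theta=\Gamma^{-1}$, and let $R_S$ be $(\Theta_{SS})^{-1}$ padded with zeros. The imputed sample $\hat x=x-R_S\Theta x$ depends only on the visible entries. It is the completion that minimizes $\hat x^\top\Theta\hat x$.

Put $k=\lceil12\rho n\rceil$, $\beta=\lceil C_0k\log n\rceil$ and $\gamma=1/(100n)$, where $C_0$ is a large constant. Write $\mathbb E'Y=\mathbb E[Y\,\mathbf 1\{|S|\le k\}]$.

**Algorithm 1** (Recovery with unknown structure, with parameter $\delta\in(0,1]$)

1. Start from $\Gamma=\kappa I$.
2. Let $M=\mathbb E'[\hat x\hat x^\top+\beta R_S]+\delta I$. Use queries to find $\tilde M$ with $M+\gamma\Gamma\preceq\tilde M\preceq M+2\gamma\Gamma$.
3. If $\Gamma\preceq2\tilde M$, return $\Gamma$. Otherwise set $\Gamma=\tilde M$ and go to step 2.

Up to regularization, the case $\beta=1$ is the EM iteration (Dempster et al., 1977). The larger factor pays for the adversary's choice among about $n^k$ masks.

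**Theorem 3.** *There is $c>0$ such that the following holds for every structure and every masking rule with budget $\rho$ satisfying $(1+\rho n)^2\log n\le c\,m_A$. For $\zeta\in(0,1)$ and a suitable $\delta$, Algorithm 1 uses $\mathrm{poly}(n,\log(\kappa/\zeta))$ arithmetic operations and efficiently computable queries of tolerance $1/\mathrm{poly}(n)$. Its output gives $\|\hat x-x\|\le\zeta\|x\|$ for every $x\in V$ and every hidden set of size less than $m_A$.*

For small $\zeta$, the estimation step of Liu et al. then gives error $O(\epsilon\sqrt{\log(1/\epsilon)})$.

*Remark* Theorem 2 concerns SQ algorithms and does not rule out methods that exploit exact arithmetic across samples. Its instances have $m_A=n^{\Theta(\epsilon)}$, and its proof gives no explicit superpolynomial rate. Theorem 3 is proved for masking rules, which is the setting of the lower bound.

## 6 Related Work

**Entry-level Corruption** The model and the recover-then-estimate approach are due to Liu et al. (2021), who use the uniqueness conditions of Pimentel-Alarcón et al. (2016). Diakonikolas et al. (2025) find the optimal error for regression with isotropic covariates under the same adversary, and attain it efficiently. Hu and Reingold (2021) and Caramanis et al. (2026) allow data-dependent masks on only a small fraction of the samples. In our instances every sample is incomplete.

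**Statistical Query Lower Bounds** Hiding a direction by matching moments is the method of Diakonikolas et al. (2017). It was extended to singular distributions by Diakonikolas et al. (2023), who also treat ranges of degrees separately. For Gaussian mean estimation under sample-level corruption, the resulting gap is a factor of about $\sqrt{\log(1/\epsilon)}$ in the error.

The closest lower bounds for missing data are those of Diakonikolas et al. (2026) and Verchand et al. (2026). Their hard instances for the mean delete whole samples and concern accuracy below the contamination rate. Our gap is between error $O(\epsilon)$ and error $n$. We obtain it by matching the moments of the secret given an observation.

**Data Recovery** Hardt et al. (2014) and Chawin and Haviv (2025) prove hardness of matrix completion for worst-case matrices. These results do not cover Gaussian rows from a random subspace. Convex methods handle worst-case erasures when their fraction is inversely proportional to rank times incoherence (Chen et al., 2013). Theorem 3 needs neither small rank nor incoherence.

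**Covering Arguments** Lemma 3 is a soft covering argument in the sense of Wyner (1975) and Cuff (2013). Choosing one column per group comes from sparse regression codes (Venkataramanan et al., 2014). Our moment estimate follows the upper-tail method of Janson et al. (2004).

## 7 Conclusion

We showed that learning the structure from incomplete data costs nothing in the order of the error, but can be out of reach of efficient SQ algorithms. Such algorithms tolerate about $\sqrt{m_A/\log n}$ hidden entries per sample, and cannot in general tolerate any constant fraction of $m_A$. The threshold between these two budgets remains open.

## 8 Supplementary Material

We list the standard results that we use, and then give all proofs.

### 8.1 Standard Results

**(F1) Jacobi matrices.** Take the projector onto a uniform $d'$-dimensional subspace of $\mathbb R^{D'}$, and let $X$ be its compression to a fixed $k$-dimensional subspace. Suppose that $d'/k\to b>1$ and $D'/k\to2b$. The empirical eigenvalue law of $X$ converges in probability to a law with a density. For fixed $J$, the vector $(\operatorname{tr}X^i-\mathbb E\operatorname{tr}X^i)_{1\le i\le J}$ converges to a centered Gaussian that depends only on $b$ (Zheng, 2012; Bai et al., 2015). This Gaussian is nondegenerate (Dumitriu and Paquette, 2012, Theorem 1.3).

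**(F2) Concentration.** A function on $SO(D)$ that is $a$-Lipschitz in Frobenius norm is subgaussian about its mean with parameter $O(a/\sqrt D)$ (Meckes, 2019). For $p\ge k$, the singular values of a standard Gaussian $p\times k$ matrix are within $\sqrt k+s$ of $\sqrt p$, except with probability $2e^{-s^2/2}$.

**(F3) Invariant tensors.** The tensors fixed by an orthogonal group are spanned by tensor products of its identity matrix, with the indices in any order (Weyl, 1939). For a configuration $\omega$, put $L^+=L\oplus\mathbb Rv$ and $G_\omega=O(L)\times O((L^+)^\perp)$. It follows that the tensors fixed by $G_\omega$ are spanned by products of $I$, $P_L$ and $v$.

**(F4) Hypercontractivity.** A polynomial of degree $J$ on a sphere satisfies $\|g\|_2\le C_J\|g\|_1$, with $C_J$ independent of the dimension. This follows from Mueller and Weissler (1982) and Hölder's inequality.

**(F5) Fractional Hadamard inequality.** If $\Theta\succ0$, $a_S\ge0$ and $\sum_{S\ni i}a_S=1$ for every $i$, then $\log\det\Theta\le\sum_Sa_S\log\det\Theta_{SS}$ (Madiman and Tetali, 2010).

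### 8.2 Proof of Theorem 1

Call a subspace $V'$ *admissible* if its nonzero vectors have at least $m_A$ nonzero entries and every sample has a completion in $V'$. The subspace $V$ is admissible. We show that every admissible $V'$ contains $V$.

Call $x\in V$ *exceptional* for $V'$ if $x\in V'+\mathbb R^S$ for some $S$ with $V\not\subseteq V'+\mathbb R^S$. For fixed $V'$, these points form a finite union of proper subspaces of $V$. Hence the $j$-tuples that are exceptional for a common $V'$ form a semialgebraic subset of $V^j$ of dimension at most $n^2+j(r-1)$. This set is null when $j>n^2$. So, almost surely, no $V'$ has more than $n^2$ exceptional samples.

Suppose that $V'$ is admissible and $v\in V\setminus V'$. At least $(1-2\epsilon)N-n^2$ samples are not exceptional and have $|S|<m_A/2$. Each of them gives a nonzero $y_S\in\mathbb R^S$ with $v-y_S\in V'$. Two such vectors differ by an element of $V'$ with fewer than $m_A$ nonzero entries, so they are equal. Some coordinate is therefore hidden in all these samples. For $N\ge3n^2$, their number exceeds $\epsilon N\ge\rho N$, a contradiction.

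Completion in any admissible subspace thus recovers every sample with $|S|<m_A$. At most $\epsilon N$ samples are lost. With probability $0.99$, the empirical law of the rest is within $\epsilon+O(\sqrt{n/N})$ of the Gaussian on every halfspace. Their Tukey median then has error $O(\epsilon)$. ∎

### 8.3 Proof of Lemma 1

Let $X$ be the compression of $\Pi$ to $L^+$, and let $a_i=\mathbb E_\lambda\operatorname{tr}X^i$. For a fixed degree $J$, let $T\in\mathbb R^{2J}$ have coordinates

$$\operatorname{tr}X^i-a_i,\qquad\sqrt\ell\Big(v^\top X^iv-\frac{a_i}{\ell+1}\Big),\qquad1\le i\le J.$$

*Reduction to $T$.* Average a polynomial of degree at most $J$ over $G_\omega$. This does not increase its $L^2(\lambda)$ norm or change its integral against a $G_\omega$-invariant law. By (F3), the average is a combination of contractions of $\Pi^{\otimes i}$, $i\le J$, with $I$, $P_{L^+}$ and $v$. Since $\Pi^2=\Pi$ and $\operatorname{tr}\Pi=d$, it is a polynomial of degree at most $J$ in $T$.

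*The law of $T$ under $\lambda$.* The matrix $X$ is rotation invariant. Given its eigenvalues $x_j$, we may write $v^\top X^iv=\sum_jx_j^ig_j^2/\sum_jg_j^2$ with independent standard Gaussians $g_j$. Apply the central limit theorem conditionally on the eigenvalues. The variables $\sqrt\ell\,(v^\top X^iv-\operatorname{tr}X^i/(\ell+1))$ have a Gaussian limit, whose covariance is twice that of $(x,\dots,x^J)$ under the limiting eigenvalue law. This covariance is nondegenerate because that law has a density.

With (F1), we obtain $T\Rightarrow\mathcal N(0,\Xi)$ for some $\Xi\succ0$. The coordinates of $T$ are $O(\sqrt\ell)$-Lipschitz functions of the rotation defining $W$. By (F2), all moments converge as well.

*The law of $T$ under $\lambda_u$.* Here $X=uu^\top+X'$, where $X'$ is a Jacobi matrix on $L^+\cap u^\perp$ with $(k,d',D')=(\ell,d-1,D-1)$. Writing $v=\eta u+\sqrt{1-\eta^2}\,v'$ gives

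$$\operatorname{tr}X^i=1+\operatorname{tr}X'^i,\qquad v^\top X^iv=v'^\top X'^iv'+O(1/\ell).$$

We can generate $X'$ from $W\cap u^\perp$ with $W\sim\lambda$. This changes $\Pi$ by a rank-one projector, so $|\mathbb E\operatorname{tr}X'^i-a_i|\le i$. The previous argument now applies to $X'$. There is thus a bounded sequence $\theta_\ell$ such that the moments of $T-\theta_\ell$ converge to those of $\mathcal N(0,\Xi)$, uniformly in $\eta$. The law of $T$ does not depend on $\xi$.

*The weight.* Take $J=q$. Let $\mathbf m(T)$ list the monomials of degree at most $q$, including $1$, and let $\mathbf m_0=\mathbb E_{\mathcal N(0,\Xi)}\mathbf m$. For a fixed $\theta$, consider the convex cone of vectors $\mathbb E_{\mathcal N(\theta,\Xi)}[\phi\,\mathbf m]$, where $\phi$ is a sum of squares of polynomials.

We claim that $\mathbf m_0$ is interior to this cone. Otherwise, separation gives a nonzero polynomial $g$ with $\mathbb E_{\mathcal N(0,\Xi)}g\le0$ and $\mathbb E_{\mathcal N(\theta,\Xi)}[gp^2]\ge0$ for all polynomials $p$. Polynomials are dense in $L^2((1+|g|)\,d\mathcal N(\theta,\Xi))$, so $g\ge0$ everywhere. This is a contradiction.

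Hence finitely many such vectors contain a ball around $\mathbf m_0$ in their convex hull. This persists for nearby $\theta$. By compactness, one finite family $\phi_1,\dots,\phi_s$ and one radius work for all $\theta_\ell$. By convergence of moments, for large $\ell$ there are convex weights $\pi_j$ with

$$\sum_j\pi_j\,\mathbb E_{\lambda_u}[\phi_j(T)\mathbf m(T)]=\mathbb E_\lambda\mathbf m(T).$$

Choose the weights of least norm, which depend only on $\ell$ and $\eta$, and set $\psi_\omega=\sum_j\pi_j\phi_j(T)$. This gives (a) and (b). As a polynomial in $\Pi$, the weight has bounded degree and polynomially bounded coefficients, so a suitable $K$ exists.

For (c), reduce $g$ to a polynomial of degree at most $J$ in $T\in\mathbb R^{2J}$. The Gram matrix of the monomials of $T$ under $\lambda$ has a positive definite limit, so the coefficients are $O(\|g\|_{L^2(\lambda)})$. Each monomial has integral $O(1)$ under $\nu_\omega$ by Cauchy–Schwarz. ∎

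### 8.4 Proof of Lemma 2

Let $\xi$ be uniform and let $|I|=j<\ell/2$. Then $\operatorname{dist}(\xi,L_I)^2$ is a product of independent $\mathrm{Beta}(\frac{\ell-i}2,\frac12)$ variables, $1\le i\le j$. Each has moment of order $-\ell/8$ at most $\sqrt2+o(1)\le2$. By Markov's inequality, the condition for $I$ fails with probability at most $(2\ell^{-2})^j$. So $\xi$ fails to be spread with probability at most $\sum_{j\ge1}(2/\ell)^j=o(1)$.

The moment vectors of the functions $0\le w\le2\cdot\mathbf 1_{\rm spread}$ form a compact convex set. If it omits the uniform moments, there is a polynomial $g$ of the given degree with

$$\mathbb Eg>2\,\mathbb E[g_+\mathbf 1_{\rm spread}]=\mathbb Eg+\mathbb E|g|-2\,\mathbb E[g_+\mathbf 1_{\rm not\ spread}].$$

Then $\|g\|_1<o(1)\|g\|_2$, contrary to (F4). The solution $w$ of least $L^2$ norm is unique, so it commutes with rotations. ∎

### 8.5 Proof of Lemma 3

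*The density.* Write $\varrho_I=\operatorname{dist}(u,L_I)^2$ and $s=(D-\ell-1)/2\le b\ell$. For a uniform unit vector $u\in\mathbb R^D$, the variables $v,\xi,\eta$ in (3) are independent. The first two are uniform, and $\eta^2=\varrho_S\sim\mathrm{Beta}(\frac{D-\ell}2,\frac\ell2)$.

Tilting this law by $\varrho_S^{-s}$ gives $\mathrm{Beta}(\frac12,\frac\ell2)$, under which $[1/\ell,4/\ell]$ has probability at least $1/5$ for large $\ell$. Thus, given the columns $h_S$, the density of $u$ under $\mathbb P$ satisfies

$$p_0(h_S;u)\le10\,\varrho_S^{-s}/\mathbb E\varrho_S^{-s}.$$

We have $\varrho_I\ge\max\{\eta^2,\operatorname{dist}(\xi,L_I)^2\}$. So $p_0$ vanishes unless $\varrho_I\ge\ell^{-16|I|/\ell}$ for every $I\subseteq S$.

Relative to the uniform law on pairs $u\in W$, the pair $(u,W)$ has density $p_0\psi_\omega$. Let $p_1=p_0\psi_\omega\mathbf 1\{\psi_\omega\le\ell\}$. By Lemma 1(a), this truncation removes negligible mass.

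*Moments over $H$.* Fix $(u,W)$ and let $p$ be $p_0$ or $p_1$. Rotation invariance gives $\mathbb E_Hp\le1$. The ratio $\varrho_S/\varrho_I$ is independent of $h_I$, and $\mathbb E\varrho_I^{-s}\ge1$. For nonempty $I\subseteq S$, this gives

$$\mathbb E[p\mid h_I]\le10\ell\,\varrho_I^{-s}\,\mathbf 1\{\varrho_I\ge\ell^{-16|I|/\ell}\}\le B^{|I|},\qquad B=10\ell^{16b+1}.$$

Let $Z=\mathbb E_Sp(h_S;u,W)$, and expand $Z^j$ as an average over $j$ independent masks. Integrate out the columns used only by the last mask. The result is at most $B^{|I|}$, where $I$ is its overlap with the earlier masks. The average of this bound over the last mask is at most $(1+jB/n_0)^\ell$. By induction,

$$\mathbb E_HZ^j\le\exp(j^2\ell B/n_0)\le e\qquad\text{for }j\le\ell^2.$$

Taking $p=p_0$ and $j=2$ proves (b) by Markov's inequality.

Now take $p=p_1$ and $j=\ell^2$. We get

$$\mathbb E_H(Z-1-1/\ell)_+\le e\,(1+1/\ell)^{1-\ell^2}=e^{-\Omega(\ell)}.$$

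With probability $1-o(1)$ over $H$, the average of $(Z-1-1/\ell)_+$ over $(u,W)$ is therefore negligible.

*The procedure.* Return each $S$ with probability $n_0^{-\ell}p_1(h_S;u,W)/\max\{Z,1+1/\ell\}$, and otherwise fail. The resulting law is dominated by $\frac\ell{\ell+1}\mathbb P$. The missing mass is at most the truncated mass plus the average of $(Z-1-1/\ell)_+$. ∎

### 8.6 Proof of Lemma 4

Let $\mathcal H_i\subset L^2(\lambda)$ consist of the polynomials of degree at most $i$ that are orthogonal to all lower degrees. Let $F_i$ be the projection of $F$ onto $\mathcal H_i$.

*Degrees above $J$.* For a function $\phi$ on the unit sphere of $\mathbb R^D$, let $\mathcal R\phi(W)$ be its average over the unit sphere of $W$. Expanding $\psi_\omega$ gives

$$F=\sum_\alpha\Pi^\alpha\,\mathcal Rf_\alpha,$$

where $f_\alpha$ is the density of $u$ weighted by $fc_\alpha(\omega)$. By Lemmas 1 and 3(b), $\sum_\alpha\|f_\alpha\|_2\le\ell^{K+1}$.

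The operator $\mathcal R$ kills odd spherical harmonics. By the Funk–Hecke formula, $\mathcal R^*\mathcal R$ acts on harmonics of degree $2i$ as multiplication by

$$\mathbb E\,{}_2F_1\Big(-i,\,i+\tfrac D2-1;\,\tfrac{D-1}2;\,Y\Big)=\frac{(\frac12)_i\,(\frac{D-d}2)_i}{(\frac d2)_i\,(\frac{D-1}2)_i}=\frac{(\frac12)_i}{(\frac{D-1}2)_i}.$$

Here $Y=1-\langle u,u'\rangle^2\sim\mathrm{Beta}(\frac{d-1}2,\frac12)$ for independent uniform unit vectors of $W$, and $(a)_i$ is the rising factorial. The first equality is the Pfaff–Saalschütz identity, and the second uses $D=2d$.

These eigenvalues decrease in $i$ and are $O(\ell^{-j_0})$ for $i\ge j_0$. Also, $\mathcal R$ maps polynomials of degree $2j_0$ to polynomials of degree $j_0$ in $\Pi$. Since $|\Pi^\alpha|\le1$, the function $F$ is within $O(\ell^{K+1-j_0/2})=O(\ell^{-q})$ of a polynomial of degree $J$ in $L^2(\lambda)$.

*Degrees at most $q$.* Let $g$ have degree at most $J$. By (F3) applied to the stabilizer of $u$, the tensor $\int\Pi^{\otimes i}d\lambda_u$ is a fixed combination of products of $I$ and $u$. Hence $\int\psi_\omega g\,d\lambda_u$ is a polynomial of degree at most $2(J+K)$ in $\xi$. Lemma 2 allows us to replace $w_S$ by the uniform law:

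$$\langle F,g\rangle=\mathbb E\Big[f\int g\,d\nu_\omega\Big].$$

By Lemma 1(b), $F_0=\mathbb Ef$ and $F_1=\dots=F_q=0$.

*Degrees $q<i\le J$.* Let $\nu_{\omega,i}\in\mathcal H_i$ represent integration against $\nu_\omega$. Then $F_i=\mathbb E[f\nu_{\omega,i}]$. The function $\nu_{\omega,i}$ is $G_\omega$-invariant and has norm $O(1)$ by Lemma 1(c).

We first pass to tensors. Let $\Phi$ map a tensor $\tau$ of order $2i$ to the projection of $\langle\tau,\Pi^{\otimes i}\rangle$ onto $\mathcal H_i$. This map is onto and commutes with $O(D)$. It kills every tensor with a factor $I$ in two of its indices, because such a contraction lowers the degree. Thus $\iota=\Phi^*(\Phi\Phi^*)^{-1/2}$ is an isometry from $\mathcal H_i$ into the traceless tensors, and it commutes with $O(D)$.

Let $B_L$ be $P_L-\frac\ell DI$ divided by its Frobenius norm, which is at least $\sqrt{\ell/2}$. A *diagram* $\Delta$ is a partial matching of the $2i$ indices, with each pair labeled $I/\sqrt D$ or $B_L$. Placing $v$ on the unmatched indices gives a unit tensor $\tau_\Delta(\omega)$. By (F3),

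$$\iota\nu_{\omega,i}=\sum_\Delta a_\Delta(\omega)\tau_\Delta(\omega).$$

The two labels are orthogonal and have operator norm $O(\ell^{-1/2})$. The inner product of two diagram tensors factors over the paths and cycles in the union of the matchings. If the diagrams differ, this union contains one of the following:

- a path with at least one edge, which contributes $O(\ell^{-1/2})$;
- a cycle with at least four edges, which contributes $O(\ell^{-1})$;
- a two-cycle with different labels, which contributes $0$.

The Gram matrix of the $O(1)$ diagram tensors is therefore $I+O(\ell^{-1/2})$, and so $a_\Delta(\omega)=O(1)$.

Projection onto the traceless tensors fixes $\iota\nu_{\omega,i}$ and kills the diagrams with a label $I/\sqrt D$. For any other diagram, with $j$ pairs, an independent copy $\omega'$ gives

$$\big\|\mathbb E[fa_\Delta\tau_\Delta]\big\|^2\le O(1)\,\mathbb E\Big[|\langle B_L,B_{L'}\rangle|^j\,\langle v,v'\rangle^{2(i-j)}\Big]. \tag{4}$$

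Concentration on the sphere gives $\langle v,v'\rangle^2\le\ell^{-1/2}$, except with negligible probability.

Two uniform main masks share more than $\ell^{1/4}$ columns with negligible probability. Otherwise, replace the shared columns in the second mask by fresh ones. This changes $\operatorname{tr}(P_LP_{L'})$ by at most $\ell^{1/4}$ and makes the subspaces independent. By (F2), the trace is then within $\ell^{1/4}$ of $\ell^2/D$, except with negligible probability. Apply Markov's inequality over $H$. With probability $1-o(1)$, all but a negligible fraction of the pairs of masks have $|\langle B_L,B_{L'}\rangle|\le\ell^{-1/2}$. This event does not depend on $f$.

Hence (4) is $O(\ell^{-i/2})$, and $\|F_i\|_2=O(\ell^{-i/4})$. Adding the three ranges proves the lemma. ∎

### 8.7 Proof of Theorem 2

Take $q=4(20b+1)(2C+3)$, so that $\ell^{-q/4}=n^{-2C-3}$. Partition $[n]$ into *blocks* of size $2D$.

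With probability $1-o(1)$, Lemmas 3 and 4 hold and the singular values of $H$ lie in $[\sqrt n/2,2\sqrt n]$. By (F2), we may also assume that $H_S$ has full rank and least singular value at least $1$, for every block and for all but a negligible fraction of the main masks. Fix such an $H$.

*The Gaussians.* The range of $\Sigma$ in (2) is $\ker(UH)$, where the $d-1$ rows of $U$ form an orthonormal basis of $(W+\mathbb Re_1)^\perp$. Before $H$ is fixed, $UH$ is a standard Gaussian matrix. Its kernel is uniform, and any $d-1$ of its columns are independent. So we may assume that $m_A=d=n-r+1$ for almost every $W$.

The map $(z,t,g)\mapsto x$ is injective, so $\|\mu_0\|_\Sigma=n^{-1}/n^{-2}=n$.

With probability $1-o(1)$, we have $\operatorname{dist}(e_1,W)^2\ge1/4$. The nonzero eigenvalues of $\Pi+n^{-4}e_1e_1^\top$ then lie in $[n^{-4}/8,2]$, and those of $\Sigma$ lie in $[n^{-5}/32,n^8]$. This gives part 1.

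*A common law for the two signs.* Draw $(S,v,\eta)$ as under $\mathbb P$. Independently draw $R\sim\chi_d$ and $t$ as in (2). Let $Q_\pm$ be the law of $(S,y)$, where

$$y=R\eta v+tP_{L_S^\perp}e_1.$$

Given $S$ and $\eta$, the density of $R\eta v$ on $L_S^\perp$ is proportional to $\|y\|^{d-D+\ell}e^{-\|y\|^2/(2\eta^2)}$. Its gradient has $L^1$ norm at most $(D\,\mathbb ER^{-1}+\mathbb ER)/\eta\le2D\sqrt\ell$. The two laws of $t$ differ by a shift of $2/n$, so $d_{\rm TV}(Q_+,Q_-)\le1/\ell$. Let $Q_*=\min(Q_+,Q_-)$ and $a_\pm=dQ_*/dQ_\pm$.

*The masking rule.* The adversary knows $W$ and the sign, and computes $(z,t,g)$ from $x$.

1. It runs the procedure of Lemma 3 on $u=z/\|z\|$.
2. On success, it puts $y=P_{L_S^\perp}(z+te_1)$ and keeps $S$ with probability $a_\pm(S,y)$. If the procedure fails or $S$ is not kept, it lets $S$ be a uniform block and puts $y=0$.
3. It puts $c=H_S^+(z+te_1)\in\mathbb R^S$ and $g'=g-n^{-4}P_{\ker H}c$. Let $\varphi$ be the standard Gaussian density on $\ker H$. With probability $\min\{1,(1-n^{-2})\varphi(g')/\varphi(g)\}$ it hides $S$. Otherwise it hides all coordinates.

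*What is visible.* In both cases of step 2, $z+te_1=y+Hc$. Therefore

$$x=H^+y+n^4g'+c,$$

and the entries outside $S$ are a function of $(S,y,g')$.

The first two steps are independent of $g$. Given their outcome and $(z,t)$, the subprobability density of $g'$ on the event that only $S$ is hidden is

$$\min\big\{\varphi(g'+n^{-4}P_{\ker H}c),\ (1-n^{-2})\varphi(g')\big\}.$$

If $\|c\|\le n$, this differs from $(1-n^{-2})\varphi(g')$ by $e^{-\Omega(n^2)}$ in $L^1$. On average over $W$, the event $\|c\|>n$ is negligible, by Lemma 3 and our choice of $H$.

*Answering a query.* Fix $f$ with $|f|\le1$. Let $\bar f(S,y)$ be its expectation on $H^+y+n^4g'$ with $S$ hidden, for $g'\sim\varphi$. Let $\bar f_0$ be the average of $\bar f(S,0)$ over the blocks, and put

$$f_\pm(S,v,\eta)=\mathbb E_{R,t}\big[a_\pm(S,y)\,(\bar f(S,y)-\bar f_0)\big].$$

Then $|f_\pm|\le2$. The variables $\|z\|\sim\chi_d$ and $t$ are independent of $W$, $u$ and step 1. So, up to a negligible error in $L^1(\lambda)$, the true answer is

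$$n^{-2}f(\bot)+(1-n^{-2})\Big(\bar f_0+\mathbb E[\mathbf 1_{\rm success}\,f_\pm\mid W]\Big),$$

where $\bot$ is the fully hidden sample. By Lemmas 3 and 4, the conditional expectation is within $O(\ell^{-q/4})$ in $L^1(\lambda)$ of

$$\frac\ell{\ell+1}\,\mathbb E_{\mathbb P}f_\pm=\frac\ell{\ell+1}\int(\bar f-\bar f_0)\,dQ_*.$$

This depends on neither $W$ nor the sign.

Accordingly, define a law $Q$ on masked samples. With probability $n^{-2}$ it outputs $\bot$. Otherwise it draws $(S,y)$ from $\frac\ell{\ell+1}Q_*$, with the remaining mass placed on a uniform block and $y=0$. It then outputs $H^+y+n^4g'$ with $S$ hidden, where $g'\sim\varphi$. We have shown that, for every query and both signs,

$$\mathbb E_W\big|\mathbb E_{W,\pm}f-\mathbb E_Qf\big|=O(n^{-2C-3}). \tag{5}$$

*The budget.* Under $Q$, each coordinate is hidden with probability at most

$$\frac1{n_0}+\frac2\ell\cdot\frac{2D}n+\frac1{n^2}=\frac{\ell+O(1)}n.$$

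Apply (5) and Markov's inequality to the $n$ indicators of hidden coordinates. With probability $1-o(1)$ over $W$, both rules have budget $2\ell/n\le\epsilon m_A/n$. We condition $W$ on this event and on part 1, which changes probabilities by $o(1)$.

*The lower bound.* The oracle returns $\mathbb E_Qf$ whenever this is a valid answer. Fix the algorithm's random bits, and consider the $n^C$ queries it makes when all answers come from $Q$. By (5), all these answers are valid for both signs, except with probability $O(n^{-3})$.

In that event, the output is the same for both signs. By the triangle inequality, it is at distance at least $\|\mu_0\|_\Sigma=n$ from one of $\pm\mu_0$. ∎

### 8.8 Proof of Theorem 3

Put $t=48\beta$. For small $c$ we have $tk<m_A$, and hence $t\rho\le1/12$.

*An invariant.* We show that $\Lambda\preceq4\Gamma$ throughout. This holds initially, so assume it for the current $\Gamma$.

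Fix $a$ with $a^\top\Gamma a=1$. For a fixed set $S$, the variable $Y_S=a^\top R_S\Theta x$ is Gaussian, with $\mathbb EY_S^2\le4a^\top R_Sa\le4$. Whichever set of size at most $k$ the adversary chooses,

$$Y_S^2\le\beta\,a^\top R_Sa+\sum_{|S'|\le k}\Big(Y_{S'}^2-\tfrac\beta4\mathbb EY_{S'}^2\Big)_+.$$

The sum has expectation at most $(n+1)^ke^{-\Omega(\beta)}\le\gamma$. Therefore

$$\mathbb E'(x-\hat x)(x-\hat x)^\top\preceq\beta\,\mathbb E'R_S+\gamma\Gamma. \tag{6}$$

We have $\Pr[|S|>k]\le1/12$, and every Gaussian variable satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. Cauchy–Schwarz gives $\Lambda\preceq2\,\mathbb E'xx^\top$. With (6), this yields $\Lambda\preceq4(M+\gamma\Gamma)\preceq4\tilde M$, as required.

The invariant also gives $\mathbb E(\hat x^\top\Theta\hat x)^2\le48n^2$. Truncated queries of tolerance $1/\mathrm{poly}(n)$ thus estimate $\Theta^{1/2}M\Theta^{1/2}$ to operator norm $\gamma/2$, which suffices to form $\tilde M$.

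*Termination.* Consider the potential

$$G(\Theta)=\mathbb E'\big[\hat x^\top\Theta\hat x+\beta\log\det\Theta_{SS}\big]+\delta\operatorname{tr}\Theta-\log\det\Theta.$$

The sum of the terms before the last is concave in $\Theta$, with gradient $M$. Let $\sigma_i$ be the eigenvalues of $\Theta\tilde M$. An update changes $G$ by at most

$$2n\gamma-\sum_i(\sigma_i-1-\log\sigma_i).$$

This is at most $-1/6$, because an update occurs only when some $\sigma_i<1/2$.

Initially $G\le2n+n\log\kappa$. Apply (F5) with weight $\beta\Pr[S]$ on each set of size at most $k$, and put the remaining weight on singletons. This is possible because $\beta\rho\le1$. Since $\Gamma\succeq\delta I$, we get $G\ge-n\log(1/\delta)$. The algorithm thus stops after $O(n\log(2\kappa/\delta))$ rounds.

At that point, $\Gamma\preceq2\tilde M$ and (6) give

$$\Gamma\preceq8\Lambda+12\beta\,\mathbb E'R_S+4\delta I. \tag{7}$$

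*The output is small outside $V$.* Write $\bar B=P_{V^\perp}BP_{V^\perp}$. For $B\succeq0$ and $s>0$, let $\phi_s(B)=\operatorname{tr}B(B+sI)^{-1}$. This quantity is monotone in $B$ and does not increase under compression. Using (7), $\bar\Lambda=0$ and $R_S\preceq\Gamma$, we obtain

$$\phi_s(\bar\Gamma)\le12\beta\,\mathbb E'\phi_s(R_S)+4n\delta/s. \tag{8}$$

For a reverse inequality, draw $t$ independent masks, replacing those of size above $k$ by the empty set. Let $B=\sum_jR_{S_j}$. Then $B\preceq t\Gamma$, and $B$ is supported on fewer than $m_A$ coordinates. By the definition of $\kappa$, $\phi_s(\bar\Gamma)\ge\phi_{s'}(B)$ with $s'=t\kappa s$.

Restrict $B$ to the coordinates that lie in exactly one mask. This submatrix is block diagonal. By Jensen's inequality, block $j$ contributes at least the sum of the diagonal entries of $R_{S_j}(R_{S_j}+s'I)^{-1}$ over its coordinates. Given $S_j$, each of its coordinates is retained with probability at least $1-t\rho\ge1/2$. Therefore

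$$\phi_s(\bar\Gamma)\ge24\beta\,\mathbb E'\phi_{t\kappa s}(R_S). \tag{9}$$

Let $s_j=(t\kappa)^j\delta$. By (8) and (9),

$$\phi_{s_{j+1}}(\bar\Gamma)\le\tfrac12\phi_{s_j}(\bar\Gamma)+4n(t\kappa)^{-j-1}.$$

Since $\phi_{s_0}(\bar\Gamma)\le n$ and $t\kappa\ge48$, it follows that $\phi_{s_j}(\bar\Gamma)\le2n\,2^{-j}$. For $j=\lceil\log_2(4n)\rceil$ this is at most $1/2$, so $\|\bar\Gamma\|\le s_j$.

Finally, let $x\in V$ and $|S|<m_A$. The vector $x-\hat x$ is supported on $S$, so

$$\|x-\hat x\|^2\le\kappa\|P_{V^\perp}(x-\hat x)\|^2\le\kappa s_j\,x^\top\Theta x\le4\kappa^2s_j\|x\|^2.$$

Choose $\delta=\zeta^2/(4\kappa^2(t\kappa)^j)$. The last bound is then $\zeta^2\|x\|^2$, and $\log(1/\delta)=O(\log n\cdot\log(n\kappa/\zeta))$. ∎
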